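# Limits of Bayesian Variable Selection in Multivariate Regression under All Graph Structures at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** Niu et al. (2020) showed that Bayes factors in multivariate spline regression select the true covariates under any decomposable error graph when the number $q$ of responses is fixed. We ask how fast $q$ may grow if this is to hold for all graphs at once, and hence for a graph chosen after seeing the data. We assume well-conditioned Gaussian errors, a $g$-prior with $g\asymp n$, $o(n)$ covariates and responses, bounded numbers of knots ($k$) and true covariates, and their signal conditions. For independent errors there is a sharp threshold at $q\approx5.58\sqrt{(k+1)n\log n}$. Below it, the posterior probability of the true covariates tends to one uniformly over graphs. Above it, every redundant covariate has a diverging Bayes factor under an explicit graph, although that graph is a correct model. Over all well-conditioned covariances, with boundedly many covariates, the threshold drops to order $\log n$.

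**Keywords:** Bayes factor; Decomposable graph; Hyper-inverse Wishart prior; Post-selection inference; Split graph.

## 1 Introduction

A Gaussian graphical model records conditional independences among several responses through the zeros of a precision matrix. When covariates are also observed, the graph can be placed on the errors of a multivariate regression, and the covariates and the graph can be selected together (Bhadra and Mallick, 2013). One would like the conclusions about the covariates not to depend on the graph.

Niu et al. (2020) proved a result of this kind for spline regression with a matrix $g$-prior and a hyper-inverse Wishart (HIW) prior. For a fixed number $q$ of responses, their pairwise Bayes factors are consistent under every decomposable graph, right or wrong. There are finitely many graphs, so consistency holds for all of them simultaneously. Their main theorem relies on this, because its proof evaluates the Bayes factor at a graph that depends on the data.

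We determine how far the simultaneous statement extends when $q$ grows. Let $r=k+1$ be the number of basis functions per covariate. The following results hold in the setting of the abstract, which Conditions 4.2–4.4 make precise.

1. For independent errors the threshold is $q=\{\pi rn\log n/(2\kappa)\}^{1/2}$, where
$$\kappa=\max_{x\ge0}\{2\Phi(x)-1\}\phi(x)^2\approx0.0505$$
and $\Phi,\phi$ are the standard normal distribution function and density. We also give the exact threshold when the correlation matrix tends to the identity in operator norm and all correlations have the same magnitude.
2. For arbitrary well-conditioned covariances and boundedly many covariates, $q\le(1-\epsilon)r\log n$ is sufficient. A counterexample exists whenever $q/\log n\to\infty$.
3. These failures are false inclusions. For independent errors, a chosen graph can make the Bayes factor favor dropping a true covariate only from the larger order $(n^2/\log n)^{1/3}$, and this order is optimal.

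Earlier work with a growing number of responses addresses other questions. Yanagihara et al. (2015) study information criteria with an unrestricted covariance. Samanta et al. (2022) and Cao and Lee (2025) prove selection consistency for two-step procedures whose first step ignores the graph. Niu et al. (2021) treat selection of the graph itself. Ghosh and Li (2025) report that modeling the error dependence can worsen estimation when information is scarce. We know of no earlier threshold for consistency that is uniform over graphs.

The closest ideas come from post-selection inference. Berk et al. (2013) inflate a single $t$-statistic in a special design by choosing the adjusting variables according to the noise, and our sign rule adapts that device. Bachoc et al. (2018) bound the inflation, up to constants, for nearly orthogonal designs. Applied to each response, their upper bound suggests the order $\sqrt{n\log n}$ in item 1. Here, however, the $q$ adjustment sets must fit together into one decomposable graph, and this constraint determines $\kappa$. We show that split graphs are asymptotically extremal, in the spirit of the theorem of Bender et al. (1985) that almost all decomposable graphs are split. Omitted covariates require a second tool, a norm inequality for maximum determinant completions.

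Section 2 recalls the model and Section 3 describes the extremal graph. Section 4 contains the results, Section 5 discusses their scope, and three appendices give the remaining proofs.

## 2 The Model

### 2.1 Decomposable graphs and completions

All graphs are decomposable, with vertices $1,\dots,q$. Given an ordering of the vertices, let $N_v$ be the set of earlier neighbors of $v$. The ordering is *perfect* if every $N_v$ is complete. A decomposable graph has a perfect ordering that starts with any prescribed complete set. If $\mathscr C$ and $\mathscr S$ are its cliques and separators, and $h$ is a set function with $h(\emptyset)=0$, then
$$\sum_{C\in\mathscr C}h(C)-\sum_{S\in\mathscr S}h(S)=\sum_v\{h(N_v\cup\{v\})-h(N_v)\}.\tag{1}$$
See Lauritzen (1996) for background.

For a positive definite matrix $D$, let $D_N$ be a principal submatrix and put $D_{v|N}=D_{vv}-D_{vN}D_N^{-1}D_{Nv}$. Among the positive definite matrices that agree with $D$ on the diagonal and on the edges of $G$, let $D^G$ be the one with the largest determinant. Its inverse vanishes at the non-edges (Grone et al., 1984), so $\operatorname{tr}\{(D^G)^{-1}D\}=q$. Under $N(0,D^G)$, the law of $y_v$ given all earlier coordinates is the law of $y_v$ given $y_{N_v}$ under $N(0,D)$. In particular $|D^G|=\prod_vD_{v|N_v}$.

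We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The letters $c,C$ denote positive constants, and "w.h.p." means with probability tending to one.

### 2.2 The Bayesian hierarchical model

The response matrix $Y$ is $n\times q$. Each of $p$ covariates contributes $r$ columns to a fixed design matrix $U$. A model $\gamma$ is a set of $p_\gamma$ covariates, with design $U_\gamma$ and projection matrix $P_\gamma$. Niu et al. (2020) specify
$$Y\sim \mathrm{MN}(U_\gamma B,I_n,\Sigma),\qquad B\sim \mathrm{MN}\big(0,g(U_\gamma^TU_\gamma)^{-1},\Sigma\big),\qquad \Sigma\sim\mathrm{HIW}_G(b,dI_q),$$
with $\pi(\gamma)\propto p_\gamma!(p-p_\gamma)!$. By their equation (11),
$$f(Y\mid\gamma,G)=M_{n,G}\,(g+1)^{-rp_\gamma q/2}\exp\{-\Psi_G(D(\gamma))/2\}.$$
Here $M_{n,G}$ depends on neither $\gamma$ nor $Y$, $D(\gamma)=dI_q+Y^T(I_n-\frac g{g+1}P_\gamma)Y$, and
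$$\Psi_G(D)=\sum_{C\in\mathscr C}(b+n+|C|-1)\log|D_C|-\sum_{S\in\mathscr S}(b+n+|S|-1)\log|D_S|.$$

Let $t$ be the true model and put $\mathrm{BF}(a;t\mid G)=f(Y\mid a,G)/f(Y\mid t,G)$. Throughout, $u$ denotes a model containing $t$, and $j=p_u-p_t$. Then
$$2\log\mathrm{BF}(u;t\mid G)=\Lambda_G(u)-jrq\log(g+1),\qquad\Lambda_G(u)=\Psi_G(D(t))-\Psi_G(D(u)).\tag{2}$$

## 3 The Graph Search Algorithm

Let $\tau\approx0.657$ be the maximizer in the definition of $\kappa$. For $u\supsetneq t$, fix a unit vector $e$ in the range of $P_u-P_t$, and build a graph $\widehat G(u)$ as follows.

- For each column $Y_i$ of $Y$, compute $z_i=e^TY_i/\{D(t)_{ii}/n\}^{1/2}$.
- Let $K=\{i:|z_i|>\tau\}$, and join all pairs in $K$.
- Join $v\notin K$ to $i\in K$ exactly when $D(t)_{vi}z_i>0$.

This is a split graph: its vertices divide into a complete set and an independent set. Listing $K$ first gives a perfect ordering, so the graph is decomposable.

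The graph regresses each response outside $K$ on its neighbors. With independent errors the fitted coefficients are noise of size $n^{-1/2}$. The last step aligns their signs with those of the $z_i$, so they add up to an adjustment of size $q/\sqrt n$.

## 4 Variable Selection Consistency

**Definition 4.1 (simultaneous consistency).** Variable selection is *simultaneously consistent* if $\min_GP(t\mid Y,G)\to1$ in probability.

This means that selection is consistent under every rule for choosing $G$ from the data. It implies $P(t\mid Y)\to1$ under every prior on graphs.

The data are generated as $Y=E_y+\mathcal E$, where $E_y=U_tB$ and the rows of $\mathcal E$ are independent $N_q(0,\Sigma)$. Let $R$ be the correlation matrix of $\Sigma$.

**Condition 4.2.** The numbers $r,p_t,b,d$ are fixed and $g\asymp n$. The matrix $U$ has full column rank, $p>p_t$, $q\to\infty$ and $p+q=o(n)$.

**Condition 4.3.** $\|E_y\|_F^2=O(nq)$, and there is $C_0>0$ such that $\|(I_n-P_a)E_y\|_F^2\ge C_0n$ for all $a\not\supseteq t$.

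**Condition 4.4.** The eigenvalues of $\Sigma$ are bounded away from zero and infinity.

**Condition 4.5.** $\|R-I_q\|\to0$.

Conditions 4.2–4.4 are assumed throughout, and Condition 4.5 only where stated. The lower bound in Condition 4.3 is the signal condition of Niu et al. (2020), restricted to the models for which it can hold. The upper bound corresponds to their bounded design and coefficients. We need no assumption on the limit of the fitted precision matrix under a wrong graph.

With $\xi\sim N(0,1)$, put
$$\rho=\max_{v\ne i}|R_{vi}|,\qquad\mu=\mathbb E\,|\rho+\xi/\sqrt n|.$$
Call $R$ *flat* if $|R_{vi}|=\rho$ for all $v\ne i$. The identity is flat, with $\mu^2=2/(\pi n)$. Finally, define the matrix $A$ by
$$A_{vi}=\frac{D(t)_{vi}}{n(\Sigma_{vv}\Sigma_{ii})^{1/2}}-1\{v=i\}.$$

**Lemma 4.6 (redundant covariates).** Uniformly over $u\supsetneq t$,
$$\max_G\Lambda_G(u)\le\{1+o_p(1)\}\,jq\big\{\sqrt q+\sqrt{2\log p}+o(\sqrt{\log n})\big\}^2.\tag{3}$$
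Under Condition 4.5 we also have, w.h.p. and uniformly in $u$,
$$\max_G\Lambda_G(u)\le Cq\|A\|_F^2+o(jq\log n),\qquad\|A\|_F\le3q\mu,\qquad\|A\|_F^2=o(q).\tag{4}$$

*Proof.* See Appendix 1. ∎

**Lemma 4.7 (the largest Bayes factor).** Assume Condition 4.5, $q\mu\to\infty$ and $q/\log n\to\infty$. Fix $j\ge1$. Uniformly over the models $u$ that add $j$ covariates to $t$,
$$\max_G\Lambda_G(u)\le\{\kappa+o_p(1)\}\mu^2q^3.$$
If $R$ is flat, then $\Lambda_{\widehat G(u)}(u)=\{\kappa+o_p(1)\}\mu^2q^3$, again uniformly.

*Proof.* See Appendix 2. ∎

**Lemma 4.8 (omitted covariates).** Let $a\not\supseteq t$ and $u=a\cup t$. Then $2\log\mathrm{BF}(a;u\mid G)\le rp_tq\log(g+1)$. For each fixed $j_0$, w.h.p., all $G$ and all such $a$ with $j<j_0$ satisfy
$$2\log\mathrm{BF}(a;u\mid G)\le rp_tq\log(g+1)-\frac{cn}{1+\|A\|_F^2}.$$

*Proof.* See Appendix 3. ∎

**Theorem 4.9 (sharp threshold).** Assume Conditions 4.2–4.5.

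(a) If $\limsup\kappa\mu^2q^2/(r\log n)<1$, variable selection is simultaneously consistent.

(b) If $R$ is flat and $\liminf\kappa\mu^2q^2/(r\log n)>1$, then w.h.p. every model $u$ that adds one covariate to $t$ satisfies $\mathrm{BF}(u;t\mid\widehat G(u))\ge n^{cq}$. In particular, $\min_GP(t\mid Y,G)\to0$ in probability.

*Proof.* (a) The hypothesis and (4) give, w.h.p.,
$$q^2=O(n\log n),\qquad\|A\|_F^2=O(\log n).\tag{5}$$
We first show that for some $\epsilon>0$, w.h.p.,
$$\max_G\Lambda_G(u)\le(1-\epsilon)jrq\log n\quad\text{for all }u\supsetneq t.\tag{6}$$
For $j$ above a large constant, this follows from (4) and (5). For the remaining $j$, argue along subsequences. If $q\mu$ or $q/\log n$ stays bounded, then $\|A\|_F^2=o(\log n)$ w.h.p. and (4) again suffices. If both diverge, Lemma 4.7 applies.

It remains to deduce consistency from (5) and (6). By (2), $\mathrm{BF}(u;t\mid G)\le n^{-\epsilon jrq/3}$ for all $u$ and $G$. For $a\not\supseteq t$ and $u=a\cup t$, write
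$$\mathrm{BF}(a;t\mid G)=\mathrm{BF}(a;u\mid G)\,\mathrm{BF}(u;t\mid G).$$
By Lemma 4.8, the first factor is at most $n^{\epsilon jrq/6}$ if $j\ge6p_t/\epsilon$. Otherwise it is at most $\exp(-cn/\log n)$, by (5). There are at most $p^j$ models $u$ for each $j$, and at most $2^{p_t}$ models $a$ for each $u$. Since $q\to\infty$, the sum $\sum_{a\ne t}\max_G\mathrm{BF}(a;t\mid G)$ is w.h.p. smaller than any fixed negative power of $n$. The prior ratios satisfy $\pi(a)/\pi(t)\le p^{p_t}$, so (a) follows.

(b) Flatness gives $\rho\sqrt{q-1}\le\|R-I\|\to0$, so $q\mu^2\to0$. The hypothesis then forces $q/\log n\to\infty$. Lemma 4.7 and (2) give the bound on the Bayes factor. The last claim follows because $\pi(t)/\pi(u)\le p$. ∎

**Corollary 4.10.** Suppose the errors are independent, and put
$$q_*=\{\pi rn\log n/(2\kappa)\}^{1/2}\approx5.58\sqrt{rn\log n}.$$
Then $\min_GP(t\mid Y,G)$ tends in probability to one if $\limsup q/q_*<1$, and to zero if $\liminf q/q_*>1$.

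With independent errors every graph is a correct model, so this failure is not caused by misspecification. A small amount of dependence brings it much earlier.

**Theorem 4.11 (general covariances).** Assume Conditions 4.2–4.4.

(a) If $\limsup(\sqrt q+\sqrt{2\log p})^2/(r\log n)<1$, variable selection is simultaneously consistent.

(b) If $q/\log n\to\infty$, there are covariances with $\|\Sigma-I\|\to0$ for which $\min_GP(t\mid Y,G)\to0$ in probability.

*Proof.* (a) Inequality (3) gives (6). Also $q=O(\log n)$, and $\|A\|$ is bounded w.h.p. by (7) in Appendix 1, so (5) holds. The previous proof derived consistency from (5) and (6) alone.

(b) Take a symmetric matrix $S$ with zero diagonal, off-diagonal entries $\pm1$ and $\|S\|=O(\sqrt q)$. Random signs provide one. Put $\Sigma=I+\rho S$ with $\rho=(\log n)^{1/4}q^{-3/4}$. Then $\rho\sqrt q\to0$ and $\rho^2q^2/\log n\to\infty$. Since $\mu\ge\rho$, Theorem 4.9(b) applies. ∎

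Removing a true covariate takes more responses than creating a false one.

**Theorem 4.12 (removing a true covariate).**

(a) If the errors are independent and $q^3\log n=o(n^2)$, then $\max_G\mathrm{BF}(a;t\mid G)\to0$ in probability for every $a\subsetneq t$.

(b) If $q^3\log n/n^2\to\infty$ and $q=o(n)$, there is an example with $\Sigma=I$ and $p_t=1$ that satisfies Conditions 4.2–4.5 and has $\max_G\mathrm{BF}(\emptyset;t\mid G)\to\infty$ in probability.

*Proof.* For (a), use Lemma 4.8 with $u=t$ and the bound $\|A\|_F^2=O_p(q^2/n)$ from (4). For (b), see Appendix 3. ∎

Finally, the false inclusions come from choosing the graph. They do not occur when it is fixed in advance or integrated out.

**Proposition 4.13.** Let $\pi$ be any nonrandom prior on graphs, possibly a point mass, and let $u\supsetneq t$ be nonrandom. Then, in probability,
$$\mathrm{BF}(u;t)=\frac{\sum_G\pi(G)f(Y\mid u,G)}{\sum_G\pi(G)f(Y\mid t,G)}\to0.$$

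*Proof.* See Appendix 1. ∎

## 5 Further Discussion

For independent errors, the conclusion of Niu et al. (2020) extends from fixed $q$ up to $q_*$, even with $p=o(n)$ covariates. Its simultaneous form extends no further. Without restrictions on the dependence beyond Condition 4.4, an argument that bounds the Bayes factor by its maximum over graphs cannot go beyond $q$ of order $\log n$.

The counterexamples use deliberately chosen graphs, and they do not show that the joint posterior is inconsistent. The exact constant is proved only for flat correlation matrices near the identity. For general well-conditioned covariances we have determined the order of the threshold, and its constant remains open.

## Appendix 1

This appendix reduces the Bayes factors to quadratic forms. We use three standard facts (Vershynin, 2018).

- A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $x$ with probability at most $e^{-x^2/2}$.
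- A standard Gaussian $m\times q$ matrix has expected norm at most $\sqrt m+\sqrt q$. If $m\ge q$, its singular values are $\sqrt m+O_p(\sqrt q)$.
- A triangular or symmetric $q\times q$ matrix with independent, centered, uniformly subgaussian entries has norm $O_p(\sqrt q)$.

**Lemma A.1.** Let $D\succ0$, $\Delta\succeq0$ and $L=\log|(D+\Delta)^G|-\log|D^G|$. Then
$$nL\le\Psi_G(D+\Delta)-\Psi_G(D)\le(n+b+2q)L,$$
$$\log\big(1+\operatorname{tr}\Delta/\|D^G\|\big)\le L\le\operatorname{tr}\{(D^G)^{-1}\Delta\}.$$

*Proof.* Put $h(N)=\log|(D+\Delta)_N|-\log|D_N|$ and $\ell_v=\log\{(D+\Delta)_{v|N_v}/D_{v|N_v}\}\ge0$, so that $L=\sum_v\ell_v$. By (1), the increment of $\Psi_G$ is
$$\sum_v(b+n+|N_v|)\ell_v+\sum_vh(N_v).$$
Any complete set $N$ can be placed first in a perfect ordering, so $0\le h(N)\le L$. This proves the first line.

The matrix $D^G+\Delta$ agrees with $D+\Delta$ on the diagonal and the edges. Hence $L\ge\log|I+(D^G)^{-1}\Delta|$, which gives the lower bound in the second line. The upper bound follows from concavity of the log determinant, since $(D^G)^{-1}$ vanishes at the non-edges. ∎

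Differences of $\Psi_G$ are unchanged when the responses are rescaled. We therefore take $\Sigma=R$ from now on, which replaces $dI$ by a bounded diagonal matrix.

Let $W=D(t)/n=I+A$ and $V=Y^T(I-P_t)Y$. The matrix $V$ is Wishart with $n-rp_t$ degrees of freedom and scale $R$. By Condition 4.3, $D(t)-V$ is positive semidefinite with trace $O_p(q)$. Thus
$$\|D(t)-V\|_F=O_p(q),\qquad\|W-R\|=o_p(1).\tag{7}$$

For $u\supsetneq t$, put $s=jr$. Let $Z$ be the $s\times q$ matrix of coordinates of $(P_u-P_t)Y$ in an orthonormal basis whose first vector is $e$. Then $Z=\Xi R^{1/2}$ with $\Xi$ standard Gaussian, and $D(t)=D(u)+\frac g{g+1}Z^TZ$. If $P$ is the projection for the full model, then
$$\max_u\|Z\|\le\|P\mathcal E\|=O_p(\sqrt p+\sqrt q)=o_p(\sqrt n).\tag{8}$$

**Lemma A.2.** Uniformly over $u$, $G$ and perfect orderings,
$$\Lambda_G(u)=\{1+o_p(1)\}\sum_v\frac{\|Z_v-Z_{N_v}W_{N_v}^{-1}W_{N_vv}\|^2}{W_{v|N_v}},$$
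where subscripts on $Z$ select columns.

*Proof.* Write $D=D(t)$, $N=N_v$, $X=\{g/(g+1)\}^{1/2}Z$ and $y=X_v-X_ND_N^{-1}D_{Nv}$. A Schur complement is a minimized quadratic form, so
$$D(u)_{v|N}=\min_x\{D_{v|N}+x^TD_Nx-\|y-X_Nx\|^2\}=D_{v|N}-y^T(I-X_ND_N^{-1}X_N^T)^{-1}y.$$
By (7) and (8), both $\|X_ND_N^{-1}X_N^T\|$ and $\|y\|^2/D_{v|N}$ are uniformly $o_p(1)$. Take logarithms, sum over $v$, and apply Lemma A.1. ∎

**Lemma A.3.** Under Condition 4.5, there is a symmetric matrix $\Gamma$ with zero diagonal and independent $N(0,1)$ entries above the diagonal such that
$$\|A-(R-I)-\Gamma/\sqrt n\|_F=o_p(q/\sqrt n).$$

*Proof.* The Bartlett decomposition gives $V=R^{1/2}TT^TR^{1/2}$. Here $T$ is lower triangular, its strictly lower part $T_0$ has independent $N(0,1)$ entries, and $T_{ii}^2\sim\chi^2_{n-rp_t-i+1}$. Chi-square moments give
$$\sum_i(T_{ii}-\sqrt n)^2=O_p(q+q^3/n)=o_p(q^2),\qquad\max_i|T_{ii}/\sqrt n-1|=o_p(1).$$
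Hence $X=T/\sqrt n-I$ satisfies $\|X\|=o_p(1)$ and $\|X\|_F=O_p(q/\sqrt n)$.

Put $\Gamma=T_0+T_0^T$. Then $TT^T/n=I+X+X^T+XX^T$ differs from $I+\Gamma/\sqrt n$ by $o_p(q/\sqrt n)$ in Frobenius norm. Condition 4.5 gives $\|R^{1/2}\Gamma R^{1/2}-\Gamma\|_F=o_p(q)$, and (7) completes the proof. ∎

*Proof of Lemma 4.6.* Put $x_j^2=2j(\log p+\log\log n)$. There are at most $p^j$ models for each $j$. A union bound shows that w.h.p., for all $u$,
$$\|\Xi\|\le\sqrt q+\sqrt{jr}+x_j,\qquad\|\Xi\|_F\le\sqrt{jrq}+x_j.\tag{9}$$
Each summand in Lemma A.2 has the form $\|Zw\|^2/w^TWw$. By (7) it is at most $\{1+o_p(1)\}\|\Xi\|^2$, which proves (3).

Under Condition 4.5, $\|A\|=o_p(1)$, so $\|A\|_F^2=o_p(q)$. Since $\mu\ge\max\{\rho,\sqrt{2/(\pi n)}\}$, Lemma A.3 gives $\|A\|_F\le3q\mu$ w.h.p. Lemma A.2 and (9) then yield
$$\Lambda_G(u)\le C\big(\|Z\|_F^2+\|Z\|^2\|A\|_F^2\big)\le C\big\{jq+j\log n+(q+j\log n)\|A\|_F^2\big\}.$$
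This proves (4). ∎

*Proof of Proposition 4.13.* The matrix $D_0=D(t)-Z^TZ$ is a function of $(I-P_u)Y$ and $P_tY$, so it is independent of $Z$. Moreover $D(u)\succeq D_0$, and $D_0\succeq nR/2$ w.h.p. Take weights $w_G\propto\pi(G)M_{n,G}\exp\{-\Psi_G(D_0)/2\}$ that sum to one. For large $n$, Lemma A.1 and Jensen's inequality give
$$\log\mathrm{BF}(u;t)\le-\tfrac12sq\log(g+1)+n\sum_Gw_G\operatorname{tr}\{(D_0^G)^{-1}Z^TZ\}.$$
Given $D_0\succeq nR/2$, each trace has conditional mean $s\operatorname{tr}\{(D_0^G)^{-1}R\}\le2sq/n$. The last term is therefore $O_p(sq)$. ∎

## Appendix 2

We now prove Lemma 4.7. The idea is that a vertex cannot both serve as an earlier neighbor of many vertices and choose its own earlier neighbors freely.

Fix a perfect ordering. If $N_v\ne\emptyset$, call its last element $v^-$ the *parent* of $v$. This defines a forest. Since $N_v$ is complete,
$$N_v\subseteq N_{v^-}\cup\{v^-\}.\tag{10}$$
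In particular, $N_v$ consists of ancestors of $v$.

**Lemma A.4.** For $0<\epsilon<1$, there are a vertex set $K$ and a family $\mathcal F$ of at most $3/\epsilon^2$ vertex sets such that

1. $|N_v\setminus K|\le\epsilon q$ for each $v\notin K$;
2. for each $v\in K$, some $F\in\mathcal F$ has $|N_v\triangle F|\le\epsilon q$.

*Proof.* Let $K$ be the set of vertices with at least $\epsilon q$ descendants, counting the vertex itself. The ancestors of $v$ outside $K$ all descend from the highest one among them. This proves the first claim.

The set $K$ is closed under taking ancestors, and its lowest vertices have disjoint sets of descendants. So $K$ is a union of at most $1/\epsilon$ paths that start at roots. Along such a path, $N_v$ starts empty and, by (10), gains at most one element per step. It therefore undergoes at most $2q$ insertions and deletions. Record $N_v$ at the root, and again whenever it differs from the last recorded set in more than $\epsilon q$ elements. This records at most $1+2/\epsilon$ sets per path. ∎

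Write $\operatorname{abs}(\cdot)$ for the entrywise absolute value. Let $\omega(Z)$ be the quadratic Wasserstein distance between $N_s(0,I)$ and the empirical distribution of the columns of $Z$.

**Lemma A.5.** Let $q\to\infty$ with $s$ fixed. Consider nonrandom $q\times q$ matrices $H,M$ and $s\times q$ matrices $Z$ such that $0\le M_{vi}\le1$ and
$$\|H\|_F=O(q),\qquad\|H\|+\|\operatorname{abs}(H)-M\|=o(q),\qquad\omega(Z)\to0.$$
Put $Q=\sum_v\|\sum_{i\in N_v}H_{vi}Z_i\|^2$.

(i) Uniformly over graphs and perfect orderings, $Q\le\{\kappa+o(1)\}q^3$.

(ii) Suppose $M_{vi}=1$ for $v\ne i$. Build the graph of Section 3 with $H$ in place of $D(t)$, using numbers $z_i=\{1+o(1)\}Z_{1i}$ with $o(1)$ uniform in $i$, and order $K$ first. Then $Q\ge\{\kappa-o(1)\}q^3$.

*Proof.* An optimal coupling with $N_s(0,I)$ gives $\|Z\|_F^2=O(q)$ and two further bounds. First, by the Cauchy–Schwarz inequality,
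$$\max_{|S|\le\epsilon q}\|Z_S\|_F\le\{C\epsilon^{1/4}+o(1)\}\sqrt q.\tag{11}$$
Second, for any set $K$, define $x\in[0,\infty]$ by $P(|\xi|>x)=|K|/q$. Among events of this probability, $\{|\xi|>x\}$ maximizes the integral of $|\xi|$, and the maximum is $2\phi(x)$. So every unit vector $w$ satisfies
$$\sum_{i\in K}|w^TZ_i|\le q\{2\phi(x)+\omega(Z)\}.\tag{12}$$

Put $y_i=w^TZ_i\,1\{i\in K\}$. The identity $a_+=(|a|+a)/2$ gives
$$\sum_{i\in K}(H_{vi}y_i)_+=\tfrac12\sum_{i\in K}M_{vi}|y_i|+\zeta_v(w),\tag{13}$$
where $2\zeta(w)=\{\operatorname{abs}(H)-M\}\operatorname{abs}(y)+Hy$. Thus $\|\zeta(w)\|^2=o(q^3)$, uniformly in $w$ and $K$.

(i) Take $K$ and $\mathcal F$ from Lemma A.4. Replace $N_v$ by $N_v\cap K$ if $v\notin K$, and by its approximating set $F$ if $v\in K$. By (11), this changes $\sqrt Q$ by at most
$$\|H\|_F\max_{|S|\le\epsilon q}\|Z_S\|_F\le\{C\epsilon^{1/4}+o(1)\}q^{3/2}.$$
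After the replacement, the vertices of $K$ contribute at most $|\mathcal F|\,\|H\|^2\|Z\|_F^2=o(q^3)$ to $Q$.

For the other vertices, take a finite $\epsilon$-net $\mathcal N$ of the unit sphere in $\mathbb R^s$. By (12) and (13),
$$(1-\epsilon)\Big\|\sum_{i\in N_v\cap K}H_{vi}Z_i\Big\|\le q\{\phi(x)+o(1)\}+\max_{w\in\mathcal N}|\zeta_v(w)|.$$
There are $q\{2\Phi(x)-1\}$ such vertices, and the squares of the last terms sum to $o(q^3)$. These vertices therefore contribute at most $(1-\epsilon)^{-2}\{\kappa+o(1)\}q^3$. Let $\epsilon\downarrow0$.

(ii) Since $\omega(Z)\to0$, we have $1-|K|/q\to2\Phi(\tau)-1$ and $q^{-1}\sum_{i\in K}|Z_{1i}|\to2\phi(\tau)$. Let $w$ be the first coordinate vector. For $v\notin K$, the sign rule makes $\sum_{i\in N_v}H_{vi}Z_{1i}$ equal to the left side of (13), which is $q\{\phi(\tau)+o(1)\}+\zeta_v(w)$. Square and sum over $v\notin K$. ∎

*Proof of Lemma 4.7.* Put $H=A/\mu$ and $A^0=R-I+\Gamma/\sqrt n$, and let $M=\mathbb E\operatorname{abs}(A^0)/\mu$. Since $\mathbb E|a+\xi|$ increases with $|a|$, the entries of $M$ lie in $[0,1]$. If $R$ is flat, they equal one off the diagonal.

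We check the hypotheses of Lemma A.5. By (4), $\|H\|_F\le3q$ w.h.p. Since $\|A\|=o_p(1)$ and $q\mu\to\infty$, we have $\|H\|=o_p(q)$. The symmetric matrix $\sqrt n\{\operatorname{abs}(A^0)-\mu M\}$ has independent, centered, uniformly subgaussian entries above the diagonal. Lemma A.3 therefore gives
$$\|\operatorname{abs}(A)-\mu M\|\le\|A-A^0\|_F+O_p(\sqrt{q/n})=o_p(q\mu).$$

The function $\omega(\Xi)$ is $q^{-1/2}$-Lipschitz and its mean tends to zero. There are at most $n^j$ models, so $\max_u\omega(\Xi)\le o(1)+O_p(\sqrt{\log n/q})=o_p(1)$. By (9), $\|Z-\Xi\|_F\le\|R^{1/2}-I\|\,\|\Xi\|_F=o_p(\sqrt q)$ uniformly in $u$. Hence $\max_u\omega(Z)=o_p(1)$.

The hypotheses thus hold w.h.p., with error sequences that do not depend on $u$. Finally, $W_{v|N}=1+o_p(1)$ and $\|W_N^{-1}-I\|=o_p(1)$ uniformly. Lemma A.2 gives
$$\sqrt{\Lambda_G(u)}=\{1+o_p(1)\}\mu\sqrt Q+O_p(\|Z\|_F)+o_p(\|Z\|\,\|A\|_F).$$
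Both remainders are $o_p(\mu q^{3/2})$, so Lemma A.5 proves both claims. ∎

## Appendix 3

By Lemma A.1, a graph can conceal a true covariate only through a large value of $\|D^G\|$. The bound $\|D^G\|\le\operatorname{tr}D$ is too weak near $q_*$, and the next inequality replaces it.

**Lemma A.6.** For every positive definite $D$ and every decomposable $G$,
$$\|D^G\|\le\|D\|\,\big\{4+15\log(|D^G|/|D|)\big\}.$$

*Proof.* Assume $\|D\|=1$, and label the vertices in a perfect ordering. Then $\log(|D^G|/|D|)=\sum_v\delta_v$, where $\delta_v=\log(D_{v|N_v}/D_{v|\{1,\dots,v-1\}})\ge0$.

Let $x$ be a leading eigenvector of $D^G$, scaled so that $\|x\|^2=\|D^G\|$. Then $xx^T\preceq D^G$. Give vertex $v$ the weight $x_v^2$, which is at most $D_{vv}\le1$. Attach the roots of the forest of Appendix 2 to an artificial root of weight zero.

While the remaining weight is at least 4, choose a lowest vertex $i$ whose remaining proper descendants weigh at least 4. The remaining subtree at each child of $i$ weighs less than 5. Some union $J$ of these subtrees therefore has weight in $[4,9)$, and we remove it. If $m$ sets are removed in all, then $\|D^G\|<4+9m$. It suffices to show that $\sum_{v\in J}\delta_v\ge0.6$ for each removed set.

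Let $\bar J=J\cup N_i\cup\{i\}$, or $\bar J=J$ if $i$ is the artificial root. The set $\bar J\setminus J$ is complete and precedes $J$. By (10), $N_v\subseteq\bar J$ for each $v\in J$. So the density of $y_{\bar J}$ under $N(0,D^G)$ is the density of $y_{\bar J\setminus J}$ times the conditional densities of $y_v$ given $y_{N_v}$ for $v\in J$, all computed under $N(0,D)$.

It follows that the eigenvalues $\lambda_l$ of $\{(D^G)_{\bar J}\}^{-1}D_{\bar J}$ sum to $|\bar J|$, and that
$$\sum_l(\lambda_l-1-\log\lambda_l)=\log\frac{|(D^G)_{\bar J}|}{|D_{\bar J}|}=\sum_{v\in J}\log\frac{D_{v|N_v}}{D_{v|\bar J\cap\{1,\dots,v-1\}}}\le\sum_{v\in J}\delta_v.$$
Since $\|(D^G)_{\bar J}\|\ge\|x_J\|^2\ge4$ and $\|D_{\bar J}\|\le1$, some $\lambda_l$ is at most $1/4$. The left side is thus at least $\log4-3/4>0.6$. ∎

*Proof of Lemma 4.8.* Put $\Delta=D(a)-D(u)=\frac g{g+1}Y^T(P_u-P_a)Y\succeq0$. The first claim follows from the monotonicity of $\Psi_G$ in Lemma A.1.

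For the second, $(P_u-P_a)E_y=(I-P_a)E_y$. The matrix $(P_u-P_a)\mathcal E$ has rank at most $rp_t$ and norm at most $\|P\mathcal E\|=o_p(\sqrt n)$. Condition 4.3 therefore gives $\operatorname{tr}\Delta\ge cn$ for all $a$, w.h.p.

For $j<j_0$, (8) gives $\|D(u)/n-W\|_F=o_p(1)$ uniformly. So w.h.p. the eigenvalues $\lambda_l$ of $D(u)/n$ lie in a fixed compact subset of $(0,\infty)$. Since $D_{v|N}\le D_{vv}$ and $\log y\le y-1$,
$$\log\frac{|D(u)^G|}{|D(u)|}\le\sum_l(\lambda_l-1-\log\lambda_l)\le C\|D(u)/n-I\|_F^2\le C(1+\|A\|_F^2).$$
Lemma A.6 gives $\|D(u)^G\|\le Cn(1+\|A\|_F^2)$ for all $G$. By Lemma A.1, $\Psi_G(D(a))-\Psi_G(D(u))\ge cn/(1+\|A\|_F^2)$. ∎

*Proof of Theorem 4.12(b).* Take $\Sigma=I$ and two covariates with orthogonal column spaces, of which the first is true. Put
$$m=\lfloor\min(q/2,n^{3/4})\rfloor,\qquad K=\{1,\dots,m\},\qquad h=m/(4\sqrt n).$$
Let $\beta\in\mathbb R^q$ equal 1 on $K$ and $h$ elsewhere. Set $E_y=\sqrt n\,e_0\beta^T/\|\beta\|$, where $e_0$ is a unit vector in the range of $P_t$. All the conditions hold.

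Given column $v$ of the residual matrix, the entries $V_{vi}$, $i\ne v$, are independent $N(0,V_{vv})$. Since $m/\log n\to\infty$, Gaussian concentration shows that w.h.p. $\|V/n-I\|=o(1)$ and, for every $v$,
$$\max_{i\ne v}|V_{vi}|\le C\sqrt{n\log n},\qquad\sum_{i\in K\setminus\{v\}}V_{vi}^2\le2mn,\qquad\sum_{i\in K\setminus\{v\}}(V_{vi})_+\ge m\sqrt n/3.$$

For $v\notin K$ and $N\subseteq K$, put $F_v(N)=V_{vN}V_N^{-1}\mathbf 1$. At $N=\{i\in K:V_{vi}>0\}$, these bounds give $F_v(N)\ge\{1/3-o(1)\}m/\sqrt n\ge h$. Adding one element $i\in K$ to any $N\subseteq K$ changes $F_v$ by
$$\frac{(V_{vi}-V_{vN}V_N^{-1}V_{Ni})(1-V_{iN}V_N^{-1}\mathbf 1)}{V_{i|N}}=O\Big\{\Big(\sqrt{\tfrac{\log n}n}+\frac mn\Big)\Big(1+\frac m{\sqrt n}\Big)\Big\}=O(1).$$
Since $F_v(\emptyset)=0$, some $N_v\subseteq K$ satisfies $|F_v(N_v)-h|\le C$.

Let $G$ be the split graph in which $K$ is complete and each $v\notin K$ has neighborhood $N_v$. It depends only on $V$, and
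$$\beta^T(V^G)^{-1}\beta=\mathbf 1^TV_K^{-1}\mathbf 1+\sum_{v\notin K}\frac{\{h-F_v(N_v)\}^2}{V_{v|N_v}}=O(q/n).$$
Also $\|\beta\|^2\ge qh^2/2$. Since $V\succeq nI/2$, we have $\operatorname{tr}(V^G)^{-1}\le2q/n$.

Now $D(t)\succeq V$ and
$$0\preceq D(\emptyset)-V\preceq dI+2n\beta\beta^T/\|\beta\|^2+2\mathcal E^TP_t\mathcal E.$$
The matrix $\mathcal E^TP_t\mathcal E$ is independent of $V$ and has mean $rI$. Lemma A.1 therefore gives
$$2\log\mathrm{BF}(\emptyset;t\mid G)\ge rq\log(g+1)-O_p(q+n/h^2).$$
Finally, $n/h^2=O(n^2/q^2+\sqrt n)=o(q\log n)$, so the right side tends to infinity in probability. ∎
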